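# Graph Rigidity Governs Dimension-Free Regret in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chai, Duan, Fan and Wang showed that contextual pricing with linear demand has dimension-free regret when the features are anti-concentrated. Dummy variables violate this condition. We ask which categorical designs keep the property, and find the answer in the rigidity theory of plane frameworks. Consider two-way fixed effects on a connected bipartite graph. At almost every parameter, the long-horizon regret under the worst arrival law is of order $\sqrt{kT}$, where $k-1$ is the number of internal degrees of freedom of the graph as a bar framework. For a random market with $n$ segments, $n$ products and mean degree $c$, we determine the regret up to a factor $1+o(1)$ at polynomial horizons. It becomes dimension-free at $c=\frac12(\log n+\log\log n)$, although about $\sqrt{n\log n}$ degenerate directions remain there. Both results rest on finite-horizon upper and lower bounds with the same leading constant, valid for every compactly supported context law.

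## 1 Introduction

Much of what a retailer knows about a sale is categorical: the product, the store, the customer segment, the day. Such information enters a demand model through fixed effects, and the dimension grows with the catalogue. Whether the cost of learning grows with it is therefore a basic question.

Chai et al. (2024) proved that their localized explore-then-commit (LetC) algorithm has regret $O(\sqrt T\log T)$ at long horizons, with no dependence on the dimension $d$. They assume that $\mathbb E(x^\top Ax)^2$ is at least a constant times $\|A\|_F^2$ for symmetric $A$ of rank at most four. Two indicators of the same categorical variable have product zero, so they violate this assumption. The weekday indicators in that paper's data study are an example.

We ask what replaces anti-concentration for such features. The answer depends on which combinations of categories occur. For two-way fixed effects, the information matrix under optimal prices is the stiffness matrix of a plane framework, and the slopes of its bars are the optimal prices. Its infinitesimal motions are the changes in demand that optimal prices cannot reveal.

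**Our contributions.**

1. We characterize the supports on which the leading term of the regret is dimension-free. For two-way fixed effects the criterion is a bounded number of degrees of freedom. Connected 3-regular markets have regret of order $\sqrt{dT}$, while 6-connected markets have regret $O(\sqrt T)$ (Theorem 1).
2. We find the threshold for dimension-free regret in random markets, and the exact leading term of the regret on both sides of it (Theorem 2).
3. We prove upper and lower bounds with leading term $\sigma\sqrt{\Gamma T}$, where $\Gamma$ is the value of a design problem on the motions. The upper bound uses LetC with a perturbation that depends on the context (Theorems 3 and 4).

**Related works.** The model is due to Ban and Keskin (2021). Zhao, Jiang and Yu (2024) showed that its worst-case regret is $\sqrt{dT}$ up to logarithms. The closest work is Chai et al. (2024), from which we take the three stages and the information matrix. For well-conditioned sub-Gaussian contexts, they prove an upper bound $\sqrt{\tilde dT}\log T$ in terms of a *degenerate dimension* $\tilde d$. Their lower bound is of order $\sqrt T$. The use of price dispersion as a measure of information follows Keskin and Zeevi (2014). In control, Ziemann and Sandberg (2021) derive lower bounds from singular information, and Wagenmaker et al. (2021) explore by optimal design.

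Generic planar rigidity was characterized by Pollaczek-Geiringer (1927), Laman (1970), and Lovász and Yemini (1982). For finite supports, the rank formula in our Lemma 1(ii) is a case of a theorem of Bernstein (2022), in the form given by Antolini, Dewar and Tanigawa (2025). We include a short proof that also covers infinite supports. For rigidity of random graphs, see Jackson et al. (2007), Kasiviswanathan et al. (2011) and Krivelevich et al. (2023). The accuracy of *estimating* fixed effects is governed by connectivity and the Laplacian (Jochmans and Weidner, 2019). We know of no earlier link between rigidity and regret.

**Paper organization.** Sections 2 and 3 give the model and the algorithm. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

**Notation.** Norms are Euclidean or operator norms, and $\mathbf I$ is the identity. The expectation of a function of $x$ is taken under the context law, and its maximum is taken over the support. The value of $C$ may change between occurrences.

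## 2 Problem set-up

**Demand model.** Contexts $x_t$ are i.i.d. from a law $\mu$ whose support $\mathcal X$ is compact and spans $\mathbb R^d$. After seeing $x_t$, the seller posts $p_t\in[\ell,u]$, where $\ell>0$, and observes
$$D_t=x_t^\top\alpha+p_t\,x_t^\top\beta+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } N(0,\sigma^2).$$
The seller knows $\ell,u,\sigma,T$, but neither $\theta=(\alpha,\beta)$ nor $\mu$. Put $a(x)=x^\top\alpha$ and $b(x)=-x^\top\beta$. The optimal price and revenue are $p^\star=a/(2b)$ and $r^\star=b\,(p^\star)^2$. We assume that $\theta$ lies in the open set
$$\Theta=\{\theta:\ b>0\text{ and }\ell<p^\star<u\text{ on }\mathcal X\}.$$

**Regret.** The regret is $\mathcal R(T)=\sum_{t\le T}b(x_t)(p_t-p^\star(x_t))^2$. We measure the difficulty of an instance by the local minimax regret
$$\mathfrak R_T(\theta)=\inf_{\text{policies}}\ \sup\big\{\mathbb E_{\theta'}\mathcal R(T):\ \theta'\in\Theta,\ \|\theta'-\theta\|\le T^{-1/6}\big\}.$$
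Policies in this infimum may depend on $\theta$ and $\mu$.

**Information matrix.** Let $z(x,p)=(x,px)$ and $z^\star(x)=z(x,p^\star(x))$, and set
$$S=\mathbb E[z^\star z^{\star\top}].$$
Call $\theta$ *regular* if it maximizes the rank of $S$ over $\Theta$. This is the rank of the vectors $(2b(x)x,\,a(x)x)$, $x\in\mathcal X$, which are linear in $\theta$. Hence almost every $\theta$ is regular, and regularity depends on $\mu$ only through $\mathcal X$.

**Fixed-effect markets.** Let $G=(I\cup J,E)$ be a bipartite graph of segments and products, with isolated vertices discarded. An edge $ij$, called a *cell*, has context $e_i+e_j$. Its demand coefficients are therefore $a=a_i+a_j$ and $b=b_i+b_j$. We identify the span of these contexts isometrically with $\mathbb R^d$.

For a placement $(\xi_v)$ of the vertices in the plane, the *rigidity matrix* sends velocities $(\dot\xi_v)$ to $(\langle\xi_i-\xi_j,\dot\xi_i-\dot\xi_j\rangle)_{ij\in E}$. Let $\operatorname{rk}G$ be its rank at a generic placement. A graph on $N$ vertices is *generically rigid* if $\operatorname{rk}G=2N-3$. The deficit $2N-3-\operatorname{rk}G$ is its number of internal degrees of freedom.

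## 3 A targeted explore-then-commit algorithm

Set $L=\lceil T^{1/100}\rceil$, $T_1=\lceil T^{2/5}\rceil$, $T_2=\lceil T^{3/5}\rceil$ and $\kappa=T_2/\sqrt T$. Prices are clipped to $[\ell,u]$. If an instruction is undefined, any feasible price is posted.

**Stage 1: Burn-in.** For $L+T_1$ periods, post $\ell$ or $u$ by a fair coin. Use the first $L$ contexts as *sites*. Divide $\mathbb R^d$ into *bins* according to the nearest site, breaking ties by index. From the next $T_1$ periods, compute the least squares estimate $\tilde\theta$ and the empirical context law $\hat\mu$.

**Stage 2: Targeted local exploration.** The gradient of $p^\star(x)$ in $\theta$ is $\nabla p=z(x,2p^\star)/(2b)$. For a positive function $w$, define
$$A=\mathbb E[b\,\nabla p\nabla p^\top],\qquad B_w=\mathbb E[w\,(0,x)(0,x)^\top],\qquad S_w=\kappa S+B_w,$$
$$\Phi(w)=\mathbb E[bw]+\sigma^2\operatorname{tr}(AS_w^{-1}).$$
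In units of $\sqrt T$, the first term of $\Phi$ is the cost of exploring and the second is the later cost of estimation error.

Let $\mathcal W$ be the set of functions that are constant on bins and take values in $[1/L,L]$. Let $\hat\Phi$ be $\Phi$ computed with $(\tilde\theta,\hat\mu)$, and let $\hat w$ minimize it over $\mathcal W$. This is a convex program in $L$ variables. For $T_2$ periods, post the optimal price under $\tilde\theta$ plus $\pm\sqrt{\hat w(x_t)/\kappa}$, with independent fair signs.

**Stage 3: Committing.** Compute the least squares estimate $\hat\theta$ from Stage 2, and post its optimal price until time $T$.

## 4 Theoretical guarantees

### 4.1 Dimension-free regret and rigidity

Define
$$k(\mathcal X)=2d-\min\sum_i(2\dim W_i-1),$$
where the minimum is over finite families of nonzero linear subspaces $W_i$ that cover $\mathcal X$.

**Theorem 1 (Rigidity criterion).** *Let $\theta$ be regular and $k=k(\mathcal X)$. The limit $\mathfrak c(\mu,\theta)=\lim_{T\to\infty}\mathfrak R_T(\theta)/\sqrt T$ exists, and the algorithm of Section 3 attains it. Moreover:*

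*(a) $\mathfrak c\ge\sigma\sqrt{\mathbb E r^\star/\max b}$, with equality if and only if $k=1$.*

*(b) The supremum of $\mathfrak c$ over all laws with support $\mathcal X$ lies in $[\sigma\ell\sqrt k,\ \sigma u\sqrt k]$.*

*(c) If $\mathcal X$ is finite, then $\mathfrak c\ge\sigma\ell k\sqrt{\min_x\mu(x)}$.*

*(d) For the fixed-effect market on a graph $G$ with $N$ vertices and $N_0$ components,*
$$k=2N-2N_0-\operatorname{rk}G.$$
*In particular, $k=1$ if and only if $G$ is generically rigid in the plane.*

A family of connected markets thus has a dimension-free leading term under all arrival laws exactly when its internal degrees of freedom are bounded. In a rigid market, the only quantity that is expensive to learn is a common multiplier of all prices. It corresponds to rotating the whole framework.

### 4.2 The threshold for random markets

Let $|I|=|J|=n$. Include each cell independently with probability $c/n$, and let $\mu$ be uniform on the included cells. Independently, draw the effects $(a_v,b_v)$ i.i.d. from a fixed law $\pi$. We assume that $\pi$ has a bounded density and compact support in $\{b>0,\ \ell<a/(2b)<u\}$.

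Let $\bar p$ and $\bar r$ be the mean optimal price and revenue of a cell. Let $\bar b$ be the essential supremum of its coefficient $b$. The values $\ell,u,\sigma$ stay fixed as $n\to\infty$.

**Theorem 2 (Regret of a random market).** *For every $\gamma>0$ there is $C=C(\gamma,\pi)$ with the following property. If $\gamma\log n\le c\le n$, then, uniformly over $T\ge n^C$,*
$$\mathfrak R_T(\theta)=(1+o_{\mathbb P}(1))\;\sigma\sqrt T\,\Big(\sqrt{\bar r/\bar b}+2\bar p\,\sqrt{nc}\,e^{-c}\Big).$$
*The expected regret of the algorithm of Section 3 is at most the same expression. Here $o_{\mathbb P}$ refers to the draw of the graph and the effects.*

For $c=\frac12(\log n+\log\log n)+\zeta$ with $\zeta$ fixed, this gives
$$\frac{\mathfrak R_T(\theta)}{\sigma\sqrt T}\ \longrightarrow\ \sqrt{\bar r/\bar b}+\sqrt2\,\bar p\,e^{-\zeta}\qquad\text{in probability}.$$
For $c=\gamma\log n$ with $\gamma<\frac12$, the regret is $n^{1/2-\gamma+o(1)}\sqrt T$. Every power of the dimension between $\sqrt T$ and $\sqrt{dT}$ therefore occurs.

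**Comparison to Chai et al. (2024).** Their degenerate dimension satisfies $\tilde d\ge\dim\ker S$. Every pendant cell, meaning one with an endpoint of degree one, contributes a null direction. These cells persist until $c\approx\log n+\log\log n$, which is twice our threshold.

At the threshold their number is of order $\sqrt{n\log n}$. So $\sqrt{\tilde dT}$ exceeds the true regret by a factor of at least $n^{1/4}$. The reason is that a pendant cell is rare and can be explored without disturbing other prices.

### 4.3 Non-asymptotic regret upper bound

**Flexes.** Let $V$ be the space of linear functions on $\mathcal X$. The space of *flexes* is
$$F=\{f:\mathcal X\to\mathbb R\ :\ af\in V,\ bf\in V\}.$$
It contains the constants. Replacing $(a,b)$ by $(a+t\,af,\ b+2t\,bf)$ gives another linear model with the same mean demand at every price $p^\star(x)$. In a fixed-effect market, $f(ij)$ is the angular velocity of the bar $ij$.

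**Lemma 1.** *(i) The map $(y_1,y_2)\mapsto x^\top y_2/(2b(x))$ is an isomorphism from $\ker S$ onto $F$.*

*(ii) If $\theta$ is regular, then $\dim F=k(\mathcal X)$.*

*(iii) If $\theta$ is regular and $f,f'\in F$, then $aff'=z^{\star\top}g$ on $\mathcal X$ for some $g\in\mathbb R^{2d}$.*

**The design problem.** Let $\phi=(f_1,\dots,f_k)^\top$ be a basis of $F$, where now $k=\dim F$. For a finite measure $\nu$ on $\mathcal X$, put
$$H=\mathbb E[r^\star\phi\phi^\top],\qquad M(\nu)=\int b\,\phi\phi^\top d\nu,\qquad \Gamma=\min_{\nu(\mathcal X)=1}\operatorname{tr}\big(HM(\nu)^{-1}\big).$$
The objective is $+\infty$ when $M(\nu)$ is singular. The minimum is attained by compactness and does not depend on the basis. A minimizer describes how the revenue spent on exploration should be divided among contexts.

**Lemma 2.** *(i) $\mathbb Er^\star/\max b\le\Gamma\le u^2k$, with equality on the left if and only if $k=1$.*

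*(ii) The supremum of $\Gamma$ over laws with support $\mathcal X$ is at least $\ell^2k$.*

*(iii) If $\mathcal X$ is finite, then $\Gamma\ge\ell^2k^2\min_x\mu(x)$.*

*(iv) Let $(X_i)$ partition a finite $\mathcal X$, and put $\Psi=\sum_i\big(\mathbb E[r^\star1_{X_i}]/\max_{X_i}b\big)^{1/2}$. If every $1_{X_i}$ is a flex, then $\sqrt\Gamma\ge\Psi$. If every flex is constant on each $X_i$, then $\sqrt\Gamma\le\Psi$.*

**Conditioning.** Let $\lambda$ be the least positive eigenvalue of $S$. Let $K$ be the largest of
$$2,\quad d,\quad \sigma^{\pm1},\quad u,\quad \ell^{-1},\quad \lambda^{-1},\quad \max\|x\|,\quad \|(\mathbb Exx^\top)^{-1}\|,\quad \max b^{\pm1},\quad \max\tfrac1{p^\star-\ell},\quad \max\tfrac1{u-p^\star}.$$
Let $m(\rho)$ be the infimum of the $\mu$-masses of closed balls of radius $\rho$ centred in $\mathcal X$. Define
$$\Delta_T=\inf_{\rho\ge0}\big\{\rho+T^{-1/100}m(\rho)^{-2}\big\}.$$
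Compactness gives $m(\rho)>0$ for $\rho>0$, so $\Delta_T\to0$. For finite $\mathcal X$ one may take $\rho=0$.

**Theorem 3 (Upper bound).** *There is a universal $C$ such that, for every $\theta\in\Theta$ and every $T$, the algorithm of Section 3 satisfies*
$$\mathbb E\,\mathcal R(T)\le\sqrt T\,\big(\sigma\sqrt\Gamma+K^C\Delta_T\big).$$
*If $\theta$ is regular, the same bound holds uniformly over the ball that defines $\mathfrak R_T(\theta)$.*

### 4.4 Minimax lower bound

**Theorem 4 (Lower bound).** *There is a universal $C$ such that, for every regular $\theta$ and every $T$,*
$$\mathfrak R_T(\theta)\ge\sigma\sqrt{\Gamma T}-K^CT^{9/20}.$$

A fully adaptive policy therefore cannot improve on three stages, even in the leading constant. The proof regresses the posted prices on the flexes. The fitted part acts as an estimator and pays for its error. By Lemma 1(iii), only the residual carries information about the flexes to leading order.

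## 5 Examples

**One factor.** If $\mathcal X=\{e_1,\dots,e_d\}$, every function is a flex. Lemma 2(iv) gives $\mathfrak c=\sigma\sum_ip^\star(e_i)\sqrt{\mu(e_i)}$. Without contexts, the optimal regret is $(1+o(1))\sigma p^\star\sqrt T$.

**Two factors.** A connected 3-regular market on $N$ vertices has $d=N-1$ and $3N/2$ cells, so $k\ge N/2-2$. Under uniform arrivals, Theorem 1(b,c) shows that $\mathfrak c$ is of order $\sqrt d$. This holds even for expanders, on which estimation is well conditioned. In contrast, every 6-connected graph is generically rigid (Lovász and Yemini, 1982). Such a market has $\mathfrak c\le\sigma u$ under every arrival law.

**Continuous features.** If no finite union of proper subspaces contains $\mathcal X$, then $k=1$. At almost every parameter,
$$\mathfrak R_T(\theta)=(1+o(1))\,\sigma\sqrt{T\,\mathbb Er^\star/\max b}.$$
The same formula holds at every instance of our model that meets the assumptions of Theorem 1 of Chai et al. (2024), because their Lemma 1 gives $\dim\ker S=1$. For these instances it removes their logarithmic factor and identifies the constant.

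## 6 Conclusion

For categorical features, the cost of learning to price is determined by the motions of a framework built from the contexts. Their number gives the regret under the worst arrival law, and a design problem gives the constant under any particular law.

The results have limits. We assume bounded contexts and Gaussian noise of known variance. The exponent in the horizon condition is large and has not been optimized. We bound $1/\lambda$ polynomially only for random markets, so a general graph may need a much longer horizon. At non-regular parameters we prove only the upper bound.

## Appendix A. Proof of the upper bound: Theorem 3

### A.1 Preliminaries

In Appendices A and B, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide a factor $K^C$ with $C$ universal. The regret in one period is $O(1)$, and $1\lesssim\Gamma\lesssim1$ by Lemma 2(i). We may therefore assume $T\ge K^{C'}$ for any fixed universal $C'$.

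Let the columns of $Y$ be an orthonormal basis of $\ker S$, and take $\phi=Y^\top(0,x)/(2b)$. Since $Y^\top z^\star=0$ on $\mathcal X$,
$$Y^\top z(x,p)=2b\,(p-p^\star)\phi,\qquad Y^\top\nabla p=p^\star\phi.\tag{1}$$
If $Yv=(y_1,y_2)$ and $f=\phi^\top v$, then $x^\top y_1=-af$ and $x^\top y_2=2bf$. Hence $\|v\|^2\lesssim\mathbb Ef^2$, which gives $H\gtrsim\mathbf I$ and $M(\mu)\gtrsim\mathbf I$.

Let $\nu$ attain $\Gamma$. Since $\operatorname{tr}(HM(\nu)^{-1})\lesssim1$, we also have $M(\nu)\gtrsim\mathbf I$.

### A.2 Analysis of each stage

Every $w\in\mathcal W$ satisfies $S_w\succeq(S+B_1)/L$, where $B_1$ is $B_w$ for $w\equiv1$. Also
$$y^\top(S+B_1)y=\mathbb E\big[(x^\top y_1+p^\star x^\top y_2)^2+(x^\top y_2)^2\big]\gtrsim\|y\|^2.$$
Thus $\|S_w^{-1}\|\lesssim L$. Put $\epsilon=T^{-1/5}\log T$ and condition on the sites.

**Stage 1.** This stage costs $O(T^{2/5})$, and its population Gram matrix is $\gtrsim\mathbf I$. By Hoeffding's inequality and Gaussian tail bounds, the following hold with probability $1-O(1/T)$:

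- $\|\tilde\theta-\theta\|\lesssim\epsilon$;
- on every bin, the $\hat\mu$- and $\mu$-integrals of $b$, $xx^\top$, $z^\star z^{\star\top}$ and $b\nabla p\nabla p^\top$ differ by $O(\epsilon)$.

These integrands are $O(1)$-Lipschitz in the parameter near $\theta$. So the plug-in versions of $\mathbb E[bw]$, $A$ and $S_w$ have errors $O(\kappa L^2\epsilon)$, uniformly over $\mathcal W$. Since $\kappa L^3\epsilon$ is small, inversion gives
$$\sup_{\mathcal W}|\hat\Phi-\Phi|\lesssim\kappa L^4\epsilon\lesssim T^{-1/20}.\tag{2}$$

**Stage 2.** On this event no price is clipped, because the perturbations are at most $\sqrt{L/\kappa}$. The signs are centred, so the conditional expected cost is
$$\sqrt T\,\mathbb E[b\hat w]+O(T_2\epsilon^2).$$
Let $Z=\sum z(x_t,p_t)z(x_t,p_t)^\top$ over this stage. The conditional mean of $Z/\sqrt T$ is $\kappa S(\tilde\theta)+B_{\hat w}$. By Hoeffding's inequality, $\|Z/\sqrt T-S_{\hat w}\|\lesssim\kappa\epsilon$ with probability $1-O(1/T)$. In that case
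$$\|\sqrt TZ^{-1}-S_{\hat w}^{-1}\|\lesssim\kappa L^2\epsilon.$$

**Stage 3.** The design of Stage 2 is independent of its noise. Given that design, $\hat\theta-\theta\sim N(0,\sigma^2Z^{-1})$. For every value of $\hat\theta$,
$$|p_t-p^\star(x_t)|\le|\nabla p(x_t)^\top(\hat\theta-\theta)|+O(\|\hat\theta-\theta\|^2).$$
Near $\theta$ this follows from Taylor's theorem, since clipping can only reduce the error. Elsewhere it holds because prices are bounded. The conditional expected cost of the stage is therefore at most
$$T\sigma^2\operatorname{tr}(AZ^{-1})+O\big(T(L/\sqrt T)^{3/2}\big).$$

The failure events contribute $O(1)$. Adding the stages and using (2), we get
$$\mathbb E[\mathcal R(T)\mid\text{sites}]\le\sqrt T\min_{\mathcal W}\Phi+O(T^{9/20}).\tag{3}$$

### A.3 Reduction to the design problem

Write $B_w$ in blocks along $\ker S\oplus(\ker S)^\perp$. By (1), $Y^\top AY=H$ and $B_{11}=4\mathbb E[b^2w\phi\phi^\top]\gtrsim\mathbf I/L$.

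The inequality $B_{21}B_{11}^{-1}B_{12}\preceq B_{22}$ has two consequences. First, $\|B_{11}^{-1}B_{12}\|^2\lesssim L^2$. Second, the Schur complement of $B_{11}$ in $S_w$ is at least $\kappa\lambda\mathbf I$. Block inversion now gives
$$\Phi(w)\le\Phi_\infty(w)+O(L^2/\kappa),\qquad \Phi_\infty(w)=\mathbb E[bw]+\frac{\sigma^2}4\operatorname{tr}\big(H\,\mathbb E[b^2w\phi\phi^\top]^{-1}\big).\tag{4}$$

Fix $\rho$ with $m=m(\rho)>0$. Since $\Phi_\infty(1)\lesssim1$, we may assume that $\rho+1/(Lm^2)$ is below any fixed negative power of $K$.

A maximal subset of $\mathcal X$ with pairwise distances above $2\rho$ has at most $1/m$ points. Except with probability $e^{-Lm}/m\le1/(Lm^2)$, each of their $\rho$-balls contains a site. On the exceptional event we use $w\equiv1$. Otherwise every point of $\mathcal X$ is within $3\rho$ of a site.

For $x\in\mathcal X$, let $N_x$ be the union of the bins that contain a point of $\mathcal X$ within $\rho$ of $x$. Then $\mu(N_x)\ge m$, and $N_x\cap\mathcal X$ lies within $7\rho$ of $x$. With $w_0=\sigma\sqrt\Gamma/2$, set
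$$w=\frac1L+w_0\int\frac{1_{N_x}}{b(x)\mu(N_x)}\,\nu(dx).$$
This function is $O(1/m)$, so it belongs to $\mathcal W$. It satisfies
$$\mathbb E[bw]\le w_0+O(\rho+1/L),\qquad \mathbb E[b^2w\phi\phi^\top]\succeq w_0M(\nu)-O(\rho)\mathbf I.$$
Hence
$$\Phi_\infty(w)\le w_0+\frac{\sigma^2\Gamma}{4w_0}+O(\rho+1/L)=\sigma\sqrt\Gamma+O(\rho+1/L).$$
Together with (3) and (4), this proves the first assertion.

### A.4 Uniformity near a regular parameter

Let $\|\theta'-\theta\|\le T^{-1/6}$, so that $\|S(\theta')-S\|\lesssim T^{-1/6}$. By Weyl's inequality and the maximality of the rank, $S(\theta')$ has the same rank as $S$ and least positive eigenvalue at least $\lambda/2$. It follows that $K(\theta')\le2K$.

Projecting $Y$ onto $\ker S(\theta')$ moves it by at most $2\|S(\theta')Y\|/\lambda\lesssim T^{-1/6}$. Using the projected basis and the same $\nu$ gives $\Gamma(\theta')\le\Gamma+O(T^{-1/6})$. Now apply the first assertion at $\theta'$. ∎

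## Appendix B. Proof of the minimax lower bound: Theorem 4

Fix a policy, and let $\bar R$ be the supremum of its expected regret over the ball. We may assume $\bar R\le\sigma\sqrt{\Gamma T}$. The functions $a,b,p^\star,\phi$ refer to $\theta$, and a subscript $t$ denotes evaluation at $x_t$. Put $\delta_t=p_t-p^\star_t$ and $z_t=z(x_t,p_t)$.

**Step 1: A Gaussian prior.** Generate the data from $\theta'=\theta+Yh+g$, where $h\sim N(0,T^{-2/5}\mathbf I_k)$ and $g\sim N(0,T^{-3/5}\mathbf I_{2d})$ are independent. Define
$$\Lambda=\sum_tb_t(\delta_t-p_t^\star\phi_t^\top h)^2.$$
The event $\mathcal B=\{\|h\|+\|g\|\le T^{-1/6}\}$ fails with probability $O(T^{-4})$, by Markov's inequality for the 120th moment.

On $\mathcal B$, the parameter $\theta'$ lies in the ball and its coefficient $b'$ equals $(1+O(T^{-1/6}))b$. By (1), its optimal price is $p^\star+p^\star\phi^\top h+O(\|g\|+\|h\|^2)$. Minkowski's inequality gives
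$$\sqrt{\mathbb E[\Lambda1_{\mathcal B}]}\le(1+O(T^{-1/6}))\sqrt{\bar R}+O(T^{1/5}).$$
Off $\mathcal B$, use $\Lambda\lesssim T(1+\|h\|^2)$ and Cauchy–Schwarz. Altogether,
$$\mathbb E\Lambda\le\bar R+O(T^{9/20}).\tag{5}$$

Since $\sum\delta_t^2\lesssim\Lambda+T\|h\|^2$, it follows that $\mathbb E\sum\delta_t^2\lesssim T^{3/5}$. Let $\hat H=T^{-1}\sum r_t^\star\phi_t\phi_t^\top$, and define
$$\mathcal G=\Big\{\sum\delta_t^2\le T^{13/20},\quad \hat H\succeq(1-T^{-1/10})H\Big\}.$$
This event is determined by the data. By the inequalities of Markov and Chebyshev, it fails with probability $O(T^{-1/20})$. We now fix data in $\mathcal G$.

**Step 2: Splitting the prices.** Write $\delta_t=p_t^\star\phi_t^\top\hat h+e_t$, where $\hat h$ is the least squares fit with weights $b_t$. Orthogonality gives
$$\Lambda=\sum_tb_te_t^2+T(\hat h-h)^\top\hat H(\hat h-h),\qquad \|\hat h\|^2\lesssim T^{-7/20}.\tag{6}$$

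**Step 3: The posterior precision.** The factors that the policy contributes to the likelihood do not depend on $(h,g)$. So the posterior is Gaussian. The precision $P$ of its $h$-marginal is a Schur complement:
$$v^\top Pv=\min_{g'}\Big\{T^{2/5}\|v\|^2+T^{3/5}\|g'\|^2+\sigma^{-2}\sum_t\big(z_t^\top(Yv+g')\big)^2\Big\}.$$
By Lemma 1(iii), we can choose $g'\perp\ker S$ such that $z^{\star\top}g'=-a(\phi^\top\hat h)(\phi^\top v)$ on $\mathcal X$. Then
$$\lambda\|g'\|^2\le g'^\top Sg'\lesssim T^{-7/20}\|v\|^2.$$
By (1) and $2bp^\star=a$, the fitted part of the prices cancels:
$$z_t^\top(Yv+g')=2b_te_t\,\phi_t^\top v+\delta_t\,(0,x_t)^\top g'.$$
The squares of the last terms sum to $O(T^{3/10})\|v\|^2$. Using $(s+s')^2\le(1+T^{-1/10})s^2+(1+T^{1/10})s'^2$, we obtain
$$P\preceq\frac4{\sigma^2}(1+T^{-1/10})\sum_tb_t^2e_t^2\phi_t\phi_t^\top+O(T^{2/5})\mathbf I.$$

**Step 4: Balancing the two costs.** Let $\omega$ be the measure $K^CT^{2/5}\mu$ plus a point mass $(1+T^{-1/10})b_te_t^2$ at each $x_t$. Write $|\omega|$ for its total mass. Since $M(\mu)\gtrsim\mathbf I$, a large enough $C$ gives $P\preceq4M(\omega)/\sigma^2$. By the definition of $\Gamma$,
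$$\operatorname{tr}(HP^{-1})\ge\frac{\sigma^2\Gamma}{4|\omega|}.$$
Because $\hat h$ is a function of the data, (6) implies that on $\mathcal G$
$$\begin{aligned}\mathbb E[\Lambda\mid\text{data}]&\ge\sum_tb_te_t^2+T\operatorname{tr}(\hat HP^{-1})\\&\ge(1-T^{-1/10})\Big(|\omega|+\frac{T\sigma^2\Gamma}{4|\omega|}\Big)-O(T^{2/5})\\&\ge\sigma\sqrt{\Gamma T}-O(T^{2/5}).\end{aligned}$$
As $\Lambda\ge0$ off $\mathcal G$, we get $\mathbb E\Lambda\ge\sigma\sqrt{\Gamma T}-O(T^{9/20})$. Now apply (5). ∎

## Appendix C. Proof of the rigidity criterion: Theorem 1

Theorems 3 and 4 give $\mathfrak c=\sigma\sqrt\Gamma$. Parts (a)–(c) then follow from Lemma 1(ii) and Lemma 2(i)–(iii).

For (d), put $q_v=(2b_v,a_v)$. Regard $y=(y_1,y_2)$ as assigning the vector $y_v=(y_{1v},y_{2v})\in\mathbb R^2$ to each vertex. At the cell $ij$,
$$2b\,z^{\star\top}y=\langle q_i+q_j,\ y_i+y_j\rangle=:s_{ij}(y).\tag{7}$$
Place $i\in I$ at $q_i$ with velocity $y_i$, and place $j\in J$ at $-q_j$ with velocity $-y_j$. Then $s=(s_{ij})_{ij\in E}$ is the rigidity matrix.

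The placements with $\theta\in\Theta$ form a nonempty open set, so the maximal rank of $S$ is $\operatorname{rk}G$. The incidence vectors of a bipartite graph span a space of dimension $d=N-N_0$, which gives the formula for $k$. Finally, $\operatorname{rk}G\le2N-3N_0$, so $k\ge N_0$. Hence $k=1$ exactly when $\operatorname{rk}G=2N-3$. ∎

## Appendix D. Proof of the threshold: Theorem 2

Constants here may depend on $\gamma,\pi,\ell,u,\sigma$ but not on $n$. "Whp" means with probability tending to one. We use the notation (7), and let $\mathcal T$ be the three-dimensional space of *trivial motions*
$$y_i=\Omega q_i+t\quad(i\in I),\qquad y_j=\Omega q_j-t\quad(j\in J),$$
where $\Omega$ is skew-symmetric and $t\in\mathbb R^2$. They satisfy $s_{ij}(y)=0$, and their flexes are constant. Given the graph, $\theta$ has a density, so it is almost surely regular.

### D.1 The complete market is uniformly rigid

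Let $Q(y)=n^{-1}\sum_{i\in I,\,j\in J}s_{ij}(y)^2$. We claim that for some $c_0>0$, whp
$$Q(y)\ge c_0\operatorname{dist}(y,\mathcal T)^2\quad\text{for all }y.\tag{8}$$
This is a quantitative form, for random points, of the rigidity of complete bipartite frameworks (Bolker and Roth, 1980).

On each side separately, write $y=y^{\rm aff}+y^\perp$, where $y^{\rm aff}$ is the least squares fit by an affine function of $q_v$. Apply two orthogonal projections to the array $(s_{ij}(y))$. In the index $i$ remove affine functions of $q_i$, and in the index $j$ remove constants. What remains is $\langle q_j-\bar q_J,\ y_i^\perp\rangle$, where $\bar q_J$ is the mean over $J$.

The empirical covariance of the $q_j$ converges to a positive definite matrix. Using also the symmetric argument, we get $\|y^\perp\|^2\le CQ(y)$ whp. Since $Q(y^\perp)\le C\|y^\perp\|^2$, it follows that $Q(y^{\rm aff})\le CQ(y)$.

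Now consider affine fields $y_i=\Omega q_i+t$ and $y_j=\Omega'q_j+t'$, with arbitrary matrices $\Omega,\Omega'$. On these, $Q/n$ is a quadratic form in twelve coefficients. It converges in probability to
$$\mathbb E\langle q+q',\ \Omega q+\Omega'q'+t+t'\rangle^2,$$
where $q,q'$ are independent copies of $q_v$.

Since $\pi$ has a density, this limit vanishes only if the polynomial inside is identically zero. Comparing coefficients, that means $t'=-t$ and $\Omega'=\Omega=-\Omega^\top$. The empirical form vanishes on the same subspace of coefficients. Hence whp $Q/n$ is at least a constant times the squared distance to that subspace. This gives $\operatorname{dist}(y^{\rm aff},\mathcal T)^2\le CQ(y^{\rm aff})$ and proves (8).

### D.2 A rigid bulk

Condition on effects that satisfy (8). Let $\mathcal L$ be the matrix of the form $\|s(y)\|^2=\sum_{ij\in E}s_{ij}(y)^2$. Its mean is the matrix of $cQ$, whose fourth smallest eigenvalue is at least $c_0c$.

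We use the following bound of Bandeira and van Handel (2016, Corollary 3.12, with symmetrization). Suppose a symmetric $N\times N$ matrix has independent centred entries bounded by $1$, and the variances in each row sum to at most $v$. Then its norm exceeds $C\sqrt v+t$ with probability at most $Ne^{-t^2/C}$.

Outside its diagonal $2\times2$ blocks, $\mathcal L-\mathbb E\mathcal L$ is a sum of four such matrices, up to a constant scaling, with $v=O(c)$. So this part has norm $O(\sqrt c)$ whp.

Call a vertex *bad* if its diagonal block deviates from its mean by more than $c_0c/4$, and *good* otherwise. Fix a vertex set $X$ of bounded size. For large $n$, a vertex $v\in X$ can be bad only if the contribution of the pairs joining $v$ to $X^c$ deviates by more than $c_0c/8$. These events are independent of one another and of the edges inside $X$. By Bernstein's inequality each has probability at most $Ce^{-\delta c}$, where $\delta>0$ does not depend on $|X|$.

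Fix an integer $\tau>2/(\delta\gamma)$. The expected number of subtrees with at most $\tau+1$ vertices, at least $\tau$ of them bad, is $O(nc^\tau e^{-\delta\tau c})=o(1)$. Hence whp:

- every vertex has fewer than $\tau$ bad neighbours;
- every component of the graph induced on bad vertices has fewer than $\tau$ vertices;
- the set $\mathcal H$ of good vertices misses only $o(n)$ vertices, by Markov's inequality.

Consider the form $\sum s_{ij}^2$ over the edges inside $\mathcal H$. Its matrix differs from the corresponding principal submatrix of $\mathbb E\mathcal L$ by at most $c_0c/4+O(\sqrt c)+O(\tau)$ in norm. By interlacing, its fourth smallest eigenvalue exceeds $1$ for large $n$. Its kernel contains the three-dimensional space $\mathcal T|_{\mathcal H}$. Therefore
$$\operatorname{dist}(y|_{\mathcal H},\ \mathcal T|_{\mathcal H})\le\|s(y)\|\quad\text{for all }y.\tag{9}$$

### D.3 The value of $\Gamma$

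Let the *core* consist of $\mathcal H$ and all vertices with at least two good neighbours. By (9), any $y$ with $s(y)=0$ agrees with a trivial motion on $\mathcal H$. Two bars at a vertex are almost surely not parallel, so the agreement extends to the core. Every flex is thus constant on the set $E_0$ of edges inside the core.

Let $E_1$ be the set of pendant cells. The indicator of a pendant cell is the coordinate of its endpoint of degree one, so it is a flex.

Let $E_2=E\setminus(E_0\cup E_1)$. A cell in $E_2$ has an endpoint of degree at least two with at most one good neighbour. Whp that endpoint has degree at most $\tau$ and has a bad neighbour. By the independence noted in D.2, the expected number of such vertices is $O(nc^\tau e^{-c-\delta c})$. Hence $|E_2|=o_{\mathbb P}(nce^{-c})$.

Both parts of Lemma 2(iv) now apply:
$$\sqrt{\frac{\sum_{E\setminus E_1}r^\star}{|E|\,\bar b}}+\frac{\sum_{E_1}p^\star}{\sqrt{|E|}}\ \le\ \sqrt\Gamma\ \le\ \sqrt{\frac{\sum_Er^\star}{|E|\max_{E_0}b}}+\frac{\sum_{E_1\cup E_2}p^\star}{\sqrt{|E|}}.\tag{10}$$

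We now average over the effects as well. By Chebyshev's inequality, $|E|/(nc)\to1$ and $\sum_Er^\star/|E|\to\bar r$ in probability. Likewise, for each $\eta>0$ the fraction of cells with $b>\bar b-\eta$ has a positive limit. Since $|E_1\cup E_2|=O_{\mathbb P}(nce^{-c})$, the first term on each side of (10) tends to $\sqrt{\bar r/\bar b}$.

If $c\ge2\log n$, the second terms and $\sqrt{nc}\,e^{-c}$ all tend to zero. Otherwise, let $Z$ be the sum, over vertices of degree one, of the optimal price of the incident cell. Then
$$\mathbb EZ=2nc(1-c/n)^{n-1}\bar p\sim2\bar p\,nce^{-c}.$$
Pairs of such vertices whose cells are vertex-disjoint have independent prices, and contribute at most $(1+o(1))(\mathbb EZ)^2$ to $\mathbb EZ^2$. Distinct pairs that are adjacent or share a neighbour contribute $O(nc^2e^{-2c})=o(\mathbb EZ)$. Hence
$$\operatorname{Var}Z=O(\mathbb EZ)+o((\mathbb EZ)^2).$$
The only cells counted twice in $Z$ are isolated edges, whose expected number is $o(\mathbb EZ)$. Also $\mathbb EZ/(nc)\to0$. So (10) gives
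$$\sqrt\Gamma=(1+o_{\mathbb P}(1))\Big(\sqrt{\bar r/\bar b}+2\bar p\sqrt{nc}\,e^{-c}\Big).\tag{11}$$

### D.4 Polynomial conditioning

It remains to show that $K\le n^C$ whp. After changing signs on $J$, the matrix $|E|\,\mathbb Exx^\top$ is the graph Laplacian, whose least positive eigenvalue is at least $(2n)^{-2}$. The other entries in the definition of $K$, apart from $\lambda^{-1}$, are $O(n)$. By (7), it suffices to prove
$$\operatorname{dist}(y,\ker s)\le n^C\|s(y)\|\quad\text{for all }y.\tag{12}$$

Consider the minors of order less than $2\tau$ of the matrix $s$ of the complete bipartite graph. There are $n^{O(\tau)}$ of them. Up to renaming variables, they form a fixed finite family of polynomials in the effects.

For a fixed nonconstant polynomial $\chi$, the set $\{|\chi|\le t\}$ has measure $O(t^{1/\deg\chi})$ in any fixed box (Carbery and Wright, 2001). The density of $\pi$ is bounded. By a union bound, whp each of these minors is either identically zero or at least $n^{-C}$ in absolute value.

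Given $y$, subtract a trivial motion so that $\|y1_{\mathcal H}\|\le\|s(y)\|$, using (9). Then $y'=y-y1_{\mathcal H}$ is supported on bad vertices, and $\|s(y')\|\le Cn\|s(y)\|$.

On vectors supported on bad vertices, $s$ is block diagonal. There is one block for each bad component, and it has fewer than $2\tau$ columns. By Cauchy–Binet, the product of the positive singular values of a block of rank $j\ge1$ is at least the absolute value of each of its $j\times j$ minors. Each singular value is $O(n)$, so the least positive one is at least $n^{-C}$. Hence $y'$ is within $n^C\|s(y)\|$ of $\ker s$, which proves (12).

Finally, $m(0)\ge n^{-2}$, so $\Delta_T\le n^4T^{-1/100}$. For $T\ge n^C$ with $C$ large, the error terms in Theorems 3 and 4 are $o(\sqrt T)$ whp. Together with (11), this proves the theorem. ∎

## Appendix E. Technical lemmas

### E.1 Proof of Lemma 1

**(i)** By continuity, $y\in\ker S$ if and only if $2b\,x^\top y_1+a\,x^\top y_2=0$ on $\mathcal X$. This says that $x^\top y_2=2bf$ and $x^\top y_1=-af$ for some $f\in F$. Since $\mathcal X$ spans $\mathbb R^d$, the function $f$ determines $y$.

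**A multiplication rule.** For nonempty $X\subseteq\mathcal X$, define $V(X)$ and $F(X)$ as before, with $X$ in place of $\mathcal X$. Let $U(X)=aV(X)+bV(X)$. The map $R_\theta(v_1,v_2)=bv_1+av_2$ on $V(X)^2$ is linear in $\theta$. Its image is $U(X)$ and its kernel is $\{(af,-bf):f\in F(X)\}$. Thus
$$\dim U(X)=2\dim\operatorname{span}X-\dim F(X).$$
Call $\theta$ regular for $X$ if it maximizes this dimension over $\Theta$. We claim that in this case
$$f\,U(X)\subseteq U(X)\quad\text{for all }f\in F(X).\tag{13}$$

We follow an argument of Flanders (1962). Let $y\in\ker R_\theta$, and suppose that $R_{\theta'}y\notin U(X)$ for some $\theta'\in\mathbb R^{2d}$. Choose vectors $y^j$ whose images under $R_\theta$ form a basis of $U(X)$. For small $t\ne0$, the vectors $R_{\theta+t\theta'}y^j$ and $R_{\theta+t\theta'}(y/t)=R_{\theta'}y$ are linearly independent. This contradicts maximality.

Hence $R_{\theta'}(af,-bf)=f\cdot(ab'-ba')$ lies in $U(X)$ for all $a',b'\in V(X)$, which is (13).

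**(iii)** We have $U(\mathcal X)=\{2b\,z^{\star\top}g:g\in\mathbb R^{2d}\}$, and this space contains $2b\cdot af'$. By (13), it contains $2b\cdot aff'$.

**(ii)** The rank of $S$ is $\dim U(\mathcal X)=2d-\dim F$. For a subspace $W$ and $x\in W\cap\mathcal X$, the vector $z^\star(x)$ lies in $W\times W$ and is orthogonal to $(\alpha,2\beta)$. Since $a(x)>0$, this is a nontrivial constraint on $W\times W$. Hence $\operatorname{rank}S\le\sum_i(2\dim W_i-1)$ for every cover.

For the converse we use a stabilizer argument, in the spirit of linear versions of Kneser's theorem (Hou et al., 2002). Let $X_0$ be a countable dense subset of $\mathcal X$. Choose $\theta$ regular for every finite subset of $X_0$; almost every $\theta$ qualifies. Ranks are attained on finite subsets, so $\theta$ is regular for every subset of $X_0$.

We show by induction on $\dim U(X)$ that each nonempty $X\subseteq X_0$ has a finite partition with
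$$\sum_i(2\dim\operatorname{span}X_i-1)=\dim U(X).$$
If $F(X)$ consists of constants, take $X$ itself. Otherwise pick a nonconstant $f\in F(X)$. By (13), multiplication by $f$ is an operator on $U(X)$. Its minimal polynomial $\chi$ satisfies $\chi(f)b^2=0$, so $f$ takes finitely many values.

The indicators of the level sets $X_j$ of $f$ are polynomials in $f$, so they also preserve $U(X)$. Hence $U(X)\cong\bigoplus_jU(X_j)$. There are at least two summands and all are nonzero, so induction applies to each.

The spans obtained for $X_0$ cover its closure $\mathcal X$. Their sum of $2\dim W_i-1$ equals $\dim U(X_0)$, which is at most the maximal rank of $S$. This proves (ii). ∎

### E.2 Proof of Lemma 2

**(i)** We have $H\preceq u^2M(\mu)$, so the choice $\nu=\mu$ gives $\Gamma\le u^2k$. For a minimizer $\nu$, the value $\Gamma$ is the sum of the $k$ positive eigenvalues of $HM(\nu)^{-1}$. Testing with the flex $f\equiv1$ shows that the largest is at least $\mathbb Er^\star/\int b\,d\nu\ge\mathbb Er^\star/\max b$. So the lower bound is strict when $k\ge2$. When $k=1$, a point mass at a maximizer of $b$ attains it.

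For (ii) and (iii), we use $\operatorname{tr}(M'M^{-1})\operatorname{tr}(M'^{-1}M)\ge k^2$, which holds for positive definite $k\times k$ matrices.

**(ii)** Following Kiefer and Wolfowitz (1960), let $\nu^\ast$ maximize $\det M(\nu)$ over probability measures. First-order optimality gives $\operatorname{tr}(M(\nu^\ast)^{-1}M(\nu))\le k$ for every such $\nu$. The law $(1-\eta)\nu^\ast+\eta\mu$ has support $\mathcal X$, and its matrix $H$ is at least $(1-\eta)\ell^2M(\nu^\ast)$. For this law $\Gamma\ge(1-\eta)\ell^2k$. Let $\eta\to0$.

**(iii)** Since $\mu(x)\,b\phi\phi^\top\preceq M(\mu)$, we have $b\,\phi^\top M(\mu)^{-1}\phi\le1/\mu(x)$ at each $x$. Hence $\operatorname{tr}(M(\mu)^{-1}M(\nu))\le1/\min_x\mu(x)$ for every probability measure $\nu$. Combine this with $H\succeq\ell^2M(\mu)$.

**(iv)** The identity
$$\operatorname{tr}\big(HM(\nu)^{-1}\big)=\mathbb E\Big[r^\star(x)\max_{f\in F\setminus\{0\}}\frac{f(x)^2}{\int bf^2d\nu}\Big]$$
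shows that the design value is monotone in the function space. For the space spanned by the $1_{X_i}$, the objective is $\sum_i\mathbb E[r^\star1_{X_i}]/\int_{X_i}b\,d\nu$. By Cauchy–Schwarz, its minimum over probability measures is $\Psi^2$. ∎
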